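\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Reinforcement Learning for Generic Zero-Sum Linear-Quadratic
Stochastic Differential Games with Fewer Noise Sources than States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
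Reinforcement learning methods for zero-sum linear-quadratic stochastic differential games recover the saddle point from exact conditional expectations and do not count the payoff lost while learning. We solve the infinite-horizon game in which this loss is counted. All drift and diffusion matrices are unknown and drawn from a common prior with compact support. Both players observe the state and the controls continuously, and they share one pilot trajectory of arbitrarily short duration. We assume fewer Brownian motions than states, three algebraic conditions that then hold generically, and a known gain under which every candidate game is stable and uniformly concave-convex. We prove that the learning game has a value, quadratic in the state and given by the unique stabilizing solution of a Riccati partial differential equation. This equation has one space variable per Brownian motion, however many coefficients are unknown, and its solution is real analytic. An explicit algorithm gives $\varepsilon$-optimal learning strategies, and the optimal gain converges to the true saddle gain. With a single controller no pilot is needed, and we obtain the exact optimal cost of the dual control problem and the exact minimax regret.
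\end{abstract}

\section{Introduction}

Two questions can be asked of a reinforcement learning (RL) method. The first is whether it eventually finds the policy that would be used if the model were known. The second is whether it acts well in the meantime, when each action both incurs a cost and produces data. For continuous-time linear-quadratic problems much is known about the first question; see \cite{Vrabie2011,Li2022,Pang2023}. This paper concerns the second.

In a zero-sum linear-quadratic stochastic differential game (ZSLQSDG) with known coefficients, closed-loop saddle points correspond to stabilizing solutions of a game-theoretic algebraic Riccati equation (GTARE) \cite{SYZ2016}. When both controls enter the diffusion, \cite{Wang2025} computes this solution by a nested iteration. Our starting point is \cite{Wang2026}, which turns that iteration into semi-model-based and model-free RL algorithms. They converge if a suitable initial gain is known and certain conditional expectations are available exactly and satisfy a rank condition. Later, \cite{Cao2026} constructs the initial gain from data for a single controller, and \cite{WangLi2026} treats nonzero-sum games with jumps. These results do not say how to play while the model is still uncertain. With multiplicative noise this matters greatly: a stabilized state decays exponentially, so most of the payoff is collected early.

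For a single controller, acting optimally while learning is Feldbaum's dual control problem \cite{Feldbaum1960}. Its Bellman equation involves the posterior law of all unknown coefficients, and in general its solution is not quadratic in the state. Scalar plants have been studied numerically in \cite{Astrom1986} and analytically in \cite{Benes1991,Carruth2023}. More recently, \cite{Rantzer2025} solves a discrete-time minimax version for fully actuated systems, and \cite{WLH2026} studies dynamic programming for a linear-Gaussian regression model. We know of no exact solution for a multivariable It\^o system whose drift and diffusion matrices are all unknown, with either one or two players.

We give such a solution for generic systems with $n$ states and $r<n$ Brownian motions. The models range over a compact set on which a known gain satisfies Assumption (H) below; the initial gain required in \cite{Wang2026} has this property. Observation is continuous and exact, and the players have the same information about the model. The results are as follows.
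\begin{itemize}
\item One pilot trajectory of any positive duration determines the model except for $r$ numbers. Information on these numbers then arrives at a rate that no control can increase (Section \ref{sec:info}).
\item The game that follows the pilot has a value, given by a Riccati partial differential equation in $r$ space variables (Theorems \ref{thm:pde} and \ref{thm:game}). This equation has a unique stabilizing solution, which is analytic with bounded derivatives.
\item Value iteration on an $r$-dimensional lattice gives $O(h)$-optimal strategies. Each gain takes $O((h^{-1}\log^2h^{-1})^{r+1})$ matrix operations and posterior integrals. The constants depend on the model class, but the exponent does not depend on the number of unknown coefficients.
\item For a single controller, the same equation gives the optimal Bayes cost and the minimax regret, with no pilot (Theorem \ref{thm:dual}).
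\item The optimal gain converges to the true saddle gain, with mean-square error $O(1/t)$ under the prior (Theorem \ref{thm:tuning}).
\end{itemize}

Several ingredients have precedents. The remaining $r$ numbers act like an unknown market price of risk, and for a scalar state the resulting problem is familiar from portfolio selection \cite{Xiong2007,DeFranco2019}. The role of control-independent information is explained in \cite{BarShalom1974}. The Hilbert space method for games comes from \cite{Mou2006}, and uniform concavity-convexity from \cite{Sun2021}. For one controller on a finite horizon, Riccati equations with random coefficients are solved in \cite{Tang2003,SXY2021}. Our equation is a system with an indefinite quadratic term in the gradient, and quadratic systems need not be solvable in general \cite{Frei2011}. We obtain existence and regularity from one observation: after the pilot, all candidate models share the same space of trajectories, and the posterior enters the payoff linearly.

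Section \ref{sec:pre} formulates the learning game. Section \ref{sec:RL} reduces it to the Riccati equation and presents the algorithms. Section \ref{sec:conv} proves convergence and optimality. Section \ref{sec:ex} applies the results to the example of \cite{Wang2026}.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\preceq$ is the semidefinite order, $N^\dagger$ is the pseudoinverse of $N$, $\wedge$ is the exterior product, and $\delta_\theta$ is the point mass at $\theta$.
\item A state-control pair is written $z=(x,u)$, where $x\in\R^n$ and $u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2}=\R^m$. Gains are partitioned like $u$. We assume $m_2\ge1$ and allow $m_1=0$.
\item For a quadratic form $q$, its symmetric bilinear form is $q[\cdot,\cdot]$.
\item The positive constants $c,\kappa,h_0$ and those in $O(\cdot)$ depend only on the data $\cM,\Lambda,K^0$ introduced below. They may change from line to line.
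\end{itemize}

\subsection{Zero-Sum Linear-Quadratic Stochastic Differential Games}

A \emph{model} $M=(F,G)$ consists of $n\times(n+m)$ matrices $F=[A,B]$ and $G_l=[C_l,D_l]$, $1\le l\le r$, where $B=[B_1,B_2]$ and $D_l=[D_{l,1},D_{l,2}]$. Put $G(z)=[G_1z,\dots,G_rz]\in\R^{n\times r}$. With an $r$-dimensional Brownian motion $W$ and $z=(X,u)$, the state and payoff are
\begin{equation}\label{sde}
dX=Fz\,dt+G(z)\,dW,\quad X(0)=x,\qquad
J=\E\int_0^\infty z^\top\Lambda z\,dt,\quad
\Lambda=\begin{bmatrix}Q&S^\top\\ S&R\end{bmatrix}.
\end{equation}
The symmetric matrix $\Lambda$ is known. Player 1 maximizes and Player 2 minimizes. For symmetric $P$, define the quadratic forms
\[
L_M(P)(z)=2x^\top PFz+\sum_l(G_lz)^\top P\,G_lz,\qquad
H_M(P)(z)=z^\top\Lambda z+L_M(P)(z).
\]
Denote the blocks of $H_M(P)$ by $Q(P)$, $S(P)$ and $R(P)=R+\sum_lD_l^\top PD_l$. The GTARE is
\begin{equation}\label{gtare}
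Q(P)-S(P)^\top R(P)^{-1}S(P)=0.
\end{equation}
A solution $P_M$ is \emph{stabilizing} if the feedback $K_M=-R(P_M)^{-1}S(P_M)$ makes \eqref{sde} mean-square stable. The following assumption is in force throughout.

\textbf{Assumption (H).} $\cM$ is a compact set of models, in each of which $G_1,\dots,G_r$ are linearly independent. There is a known gain $K^0$ such that, for every $M\in\cM$:
\begin{itemize}
\item[(a)] the feedback $u=K^0X$ is mean-square stabilizing;
\item[(b)] for some $P_M^+$, the form $H_M(P_M^+)$ is negative definite on $\{z:u_2=K_2^0x\}$;
\item[(c)] for some $P_M^-$, the form $H_M(P_M^-)$ is positive definite on $\{z:u_1=K_1^0x\}$.
\end{itemize}

We always write $v=u-K^0x$. The conditions are open and $\cM$ is compact. So we can choose $P_M^\pm$ and Lyapunov matrices $Z_M\succ0$ as Borel functions of $M$ with finitely many values, such that
\begin{equation}\label{lmi}
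\begin{gathered}
L_M(Z_M)(z)\le-c|z|^2+\kappa|v|^2,\\
H_M(P_M^+)(z)\le-c|z|^2\ \text{ if }v_2=0,\qquad
H_M(P_M^-)(z)\ge c|z|^2\ \text{ if }v_1=0.
\end{gathered}
\end{equation}

\begin{remark}
The hypotheses of the convergence theorem in \cite{Wang2026} imply (a)--(c) with $K^0=(K_1(0),K_2(0)+L)$, in the notation used there. Indeed, $L\in\mathcal A$ gives (a) and a matrix $\tilde P_L$ for which the form in (b) is negative semidefinite and vanishes only on the graph of a stabilizing gain. Adding a small multiple of a Lyapunov matrix for that gain gives (b). The first outer iterate \cite[Proposition 3.7]{Wang2025} gives (c) in the same way. If $m_1=0$ and $\Lambda\succ0$, then (b) and (c) follow from (a).
\end{remark}

\begin{definition}
A model is \emph{regular} if:
\begin{itemize}
\item[(R1)] $(A,B)$ is controllable;
\item[(R2)] the $r\times r$ minors of $G(z)$ are not all zero and have no nonconstant common factor;
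\item[(R3)] for each player with $m_i\ge1$, there is a unit vector $d_i$ such that $[D_{1,i}d_i,\dots,D_{r,i}d_i]$ has rank $r$.
\end{itemize}
\end{definition}

Condition (R2) forces $r<n$. For $r=1$ it says that $[C_1,D_1]$ has rank at least two, and (R3) says that each player's control enters the diffusion.

\subsection{The Learning Game}

A model $M$ is drawn from a known prior $\mu$ on $\cM$ and is told to neither player. Both are shown a \emph{pilot}: one path of $(X,u)$ on $[0,\tau]$, from a fixed initial state, with an independent $m$-dimensional Brownian motion as input. Here $\tau>0$ is arbitrary. The game then starts from $x$ with fresh noise.

\begin{definition}
A \emph{strategy} $\sigma_i$ consists of a step $h>0$, an independent private random seed, and Borel decision rules. At time $t_k=kh$, these rules use the seed, the pilot and the past of $(X,u)$ to choose a gain $\Gamma_k$ and a continuous function $b_k$ on $[t_k,t_{k+1}]$. The player applies $u_i(t)=\Gamma_kX(t)+b_k(t)$ on $[t_k,t_{k+1})$.
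\end{definition}

The two steps may differ and may be arbitrarily small. Any two strategies determine a unique play. With expectations conditional on the pilot, the play is \emph{admissible} if $\E\int_0^\infty|z|^2dt<\infty$. Its payoff $J(x;\sigma_1,\sigma_2)$ is then given by \eqref{sde}, averaged also over the model and the seeds.

A strategy $\sigma_i$ is \emph{safe} if $\E\int_0^\infty|v_i|^2dt<\infty$ against every opposing strategy. By the first inequality in \eqref{lmi}, any two safe strategies give an admissible play.

\section{Reinforcement Learning}\label{sec:RL}

\subsection{The Information in a Single Trajectory}\label{sec:info}

Replacing $G(z)$ by $G(z)O$ and $W$ by $O^\top W$, with $O$ orthogonal, changes neither the state, nor $H_M$, nor regularity. We therefore enlarge $\cM$ by these rotations, and represent the true model by the lexicographically largest $G$ in its orbit. Write
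\[
F=F_\theta:=\bar F+\sum_l\theta_lG_l,
\]
where $\bar F$ is orthogonal to all $G_l$ in the Frobenius inner product. We call $\iota=(\bar F,G)$ the \emph{skeleton}. The sets $\cT_\iota=\{\theta\in\R^r:(F_\theta,G)\in\cM\}$ are compact and uniformly bounded. The state equation becomes
\begin{equation}\label{sdeY}
dX=\bar Fz\,dt+G(z)\,dY,\qquad Y(t)=W(t)+\theta t.
\end{equation}
Thus $\theta$ affects the observations only through $Y$, and $Y$ does not depend on the controls.

For a compactly supported probability $\rho$ on $\R^r$, put
\begin{equation}\label{bayes}
\rho_{t,y}(d\theta)\propto e^{\theta\cdot y-t|\theta|^2/2}\rho(d\theta),\qquad
\hat\theta(t,y)=\int\theta\,\rho_{t,y}(d\theta).
\end{equation}
We use two standard filtering facts \cite{Liptser2001}. If $\theta\sim\rho$ is independent of $W$, its law given $Y|_{[0,t]}$ is $\rho_{t,Y(t)}$. Moreover, $Y(t)-\int_0^t\hat\theta(s,Y(s))ds$ is a Brownian motion in the filtration of $Y$.

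We will show that $\iota$ and $Y$ can be observed. The first lemma is algebraic; part (ii) is a reflexivity property of operator spaces of the kind studied in \cite{Meshulam2004}.

\begin{lemma}\label{lem:alg}
(i) If $r<n$, the models that are not regular lie in a proper algebraic subset. In particular, they have probability zero under any prior with a density.

(ii) Assume (R2). If a matrix $\Delta$ satisfies $G_1z\wedge\dots\wedge G_rz\wedge\Delta z\equiv0$, then $\Delta\in\operatorname{span}\{G_l\}$. If $G'(z)G'(z)^\top\equiv G(z)G(z)^\top$, then $G'(z)\equiv G(z)O$ for a constant orthogonal $O$.
\end{lemma}

\begin{proof}
(i) This is clear for (R1) and (R3). Restrict the minors on rows $1,\dots,r$ and rows $2,\dots,r+1$ to the plane of the first two coordinates of $z$. If (R2) fails, these binary forms have a common nonzero complex root, so their resultant vanishes. The resultant is a polynomial in $G$. It is nonzero at $G_lz=z_1e_l+z_2e_{l+1}$, where the forms are $z_1^r$ and $z_2^r$.

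(ii) Over the field of rational functions we have $\Delta z=G(z)a(z)$ for a unique vector $a(z)$. By Cramer's rule, the reduced denominator of each $a_l$ divides every $r\times r$ minor. So $a_l$ is a polynomial. It is homogeneous of degree zero, hence constant. In the second claim, each $G_l'z$ lies in the range of $G(z)$. Thus $G'(z)=G(z)O$ with $O$ constant, and $OO^\top=I$ because $G(z)$ has rank $r$ for some $z$.
\end{proof}

Strategies must be functions of the observed path. By \cite{Karandikar1995}, there is a single Borel map on pairs of c\`adl\`ag paths that gives $\int N_-\,dX$ almost surely, for every semimartingale $X$ and every adapted c\`adl\`ag $N$. All integrals computed by the players are understood in this sense.

\begin{lemma}\label{lem:Y}
Let $d\in\R^m$, and let $g(z)$ be an $r\times r$ minor of $G(z)$ with $g(0,d)\ne0$. Suppose that on $[s,s']$
\[
u(t)=\Gamma X(t)+b(t)+a(t)\beta(t)d.
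\]
Here the model, $X(s)$, $\Gamma$ and the continuous functions $b$ and $a>0$ are deterministic, and $\beta$ is a scalar Brownian motion independent of $W$. Put $\phi(p)=\min\{1,\max\{p-1,0\}\}$. Then almost surely, for all $t\in[s,s']$,
\begin{equation}\label{recover}
Y(t)-Y(s)=\lim_{j\to\infty}\int_s^t\phi\big(2^j|g(z)|\big)\,G(z)^\dagger\,(dX-\bar Fz\,dt').
\end{equation}
\end{lemma}

\begin{proof}
Here $\kappa'$ may depend on all data of the lemma. Let $\varepsilon>0$ be small, $\lambda=\varepsilon^{1/r}$ and $t\in[s+\lambda,s']$. On $[s,t]$ write $\beta=\beta^\circ+\zeta\chi$, where $\zeta=\beta(t)-\beta(t-\lambda)$, and $\chi$ is zero until $t-\lambda$ and then rises linearly to $\chi(t)=1$. Then $\zeta\sim N(0,\lambda)$ is independent of $(\beta^\circ,W)$.

By linearity, $z(t)=z^\circ+\zeta z'$, where $z^\circ,z'$ depend only on $(\beta^\circ,W)$ and $\E|z'-(0,a(t)d)|^2\le\kappa'\lambda$. So $|g(z')|\ge1/\kappa'$ outside an event of probability at most $\kappa'\lambda$. Off that event, $g(z(t))$ is a polynomial of degree $r$ in $\zeta$ with leading coefficient $g(z')$. The inequality $|g(z(t))|\le\varepsilon$ then puts $\zeta$ within $\kappa'\lambda$ of one of its $r$ roots. This has conditional probability at most $\kappa'\sqrt\lambda$. Hence
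\[
\E\int_s^{s'}\mathbf 1_{\{|g(z)|\le\varepsilon\}}dt\le\kappa'\varepsilon^{1/(2r)}.
\]
The $j$th integral in \eqref{recover} equals $\int_s^t\phi(2^j|g(z)|)dY$. By Doob's inequality, its uniform distance from $Y-Y(s)$ has second moment at most $\kappa'2^{-j/(2r)}$. This is summable in $j$.
\end{proof}

\begin{theorem}\label{thm:id}
For every $\tau>0$, there is a Borel function of the pilot that equals $(\iota,Y|_{[0,\tau]})$ almost surely under every regular model. Suppose that $\mu$-almost every model is regular, and let $\nu^\iota$ be the law of $\theta$ given $\iota$. Then the law of $\theta$ given the pilot is $(\nu^\iota)_{\tau,Y(\tau)}$.
\end{theorem}

\begin{proof}
We first show, by a bracket argument of H\"ormander type, that almost surely no nonzero polynomial vanishes along the pilot. The pilot $z=(X,u)$ is a diffusion with generator
\[
\mathcal G=V_0+\tfrac12\sum_lV_l^2+\tfrac12\Delta_u,\qquad
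V_l=(G_lz)\cdot\nabla_x,\qquad
V_0=\Big(Fz-\tfrac12\sum_lC_lG_lz\Big)\cdot\nabla_x.
\]
Fix a starting point, a time interval and a polynomial $p\ne0$. Consider the event that $p(z)$ vanishes on this interval. On it, the quadratic variation of $p(z)$ vanishes there, and hence so does the drift. So $V_lp$, $\partial_{u_j}p$ and $\mathcal Gp$ vanish along the same piece of path, almost surely on the event. By iteration, so does $Np$ for every $N$ in the algebra $\mathcal D$ generated by these operators.

The algebra contains $V_0$. Let $\mathcal S=\{\xi:\xi\cdot\nabla_x\in\mathcal D\}$. Commutators with $V_l$ show that $\mathcal S$ contains the range of each $D_l$ and is invariant under each $C_l$. Commutators with $V_0$ then show that it contains the range of $B$ and is invariant under $A$. By (R1), $\mathcal S=\R^n$. Thus some $Np$ is a nonzero constant, and the event is null.

Now fix a degree $k$. Divide $[0,\tau]$ into as many intervals as the dimension of the space of polynomials of degree at most $k$. At the start of each interval, choose measurably a nonzero such polynomial that vanishes on the past path, if one exists. By the Markov property, it almost surely does not vanish on the whole next interval. So the space of vanishing polynomials loses a dimension on each interval until it is zero. This proves the claim.

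The quadratic variation of $X$ gives $G(z)G(z)^\top$ along the path, and therefore at every $z$. By Lemma \ref{lem:alg}(ii) and our normalization, this determines $G$. Next, \eqref{sdeY} gives
\[
\int_0^tG_1z\wedge\dots\wedge G_rz\wedge dX=\int_0^tG_1z\wedge\dots\wedge G_rz\wedge\bar Fz\,ds,\qquad t\le\tau.
\]
By the claim and Lemma \ref{lem:alg}(ii), these linear equations have only one solution $\bar F$ orthogonal to all $G_l$. Finally, apply Lemma \ref{lem:Y} with $d=(0,d_2)$, after conditioning on the part of the input orthogonal to $d$. This gives $Y$. Each step is Borel and does not refer to the true model.

Conversely, by \eqref{sdeY} the pilot is a function of $\iota$, $Y|_{[0,\tau]}$ and the independent input. The last assertion follows from \eqref{bayes}.
\end{proof}

\begin{remark}
This reduction can fail for $r=n$. For $dX=(aX+bu)dt+X\,dw$, the information about $b$ is $\int u^2/X^2\,dt$, which does depend on the control.
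\end{remark}

\subsection{The Riccati Equation of the Learning Game}

Fix a skeleton $\iota$ and a probability $\rho$ on $\cT_\iota$. We index the models $(F_\theta,G)$ by $\theta$ and write $F_\theta=[A_\theta,B_\theta]$. Let $\PP^\theta$ be the law of $Y$ on path space, and $\PP^\rho=\int\PP^\theta\rho(d\theta)$. These laws are equivalent on every finite horizon. Hence an initial state $x$ and a progressively measurable functional $v$ of $Y$ determine, through \eqref{sdeY} and $u=K^0X+v$, \emph{one} trajectory $z$ that serves for all $\theta$.

Let $\cU^\rho$ be the Hilbert space of such $v$ with
\[
\|v\|_\rho^2=\E^\rho\int_0^\infty|v|^2dt=\int\|v\|_\theta^2\,\rho(d\theta)<\infty.
\]
Let $J^\theta(x;v)$ be the payoff under $\PP^\theta$, and $J^\rho=\int J^\theta\rho(d\theta)$. It\^o's formula and \eqref{lmi} give
\begin{equation}\label{basic}
\begin{gathered}
\|z\|_\theta^2\le\kappa(|x|^2+\|v\|_\theta^2),\\
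J^\theta(x;v_1,0)\le x^\top P_\theta^+x-c\|v_1\|_\theta^2,\qquad
J^\theta(x;0,v_2)\ge x^\top P_\theta^-x+c\|v_2\|_\theta^2.
\end{gathered}
\end{equation}
Here and below, boundary terms vanish at infinity because $\E|X(t)|^2$ and its derivative are integrable.

\begin{lemma}\label{lem:hilbert}
(i) $J^\rho(x;\cdot)$ has a unique stationary point $v^*\in\cU^\rho$. It is linear in $x$, and $\|v^*\|_\rho\le\kappa|x|$. Write the stationary value as $x^\top\sP(\rho)x$, with $\sP(\rho)$ symmetric. For all $v\in\cU^\rho$,
\begin{equation}\label{saddle}
-\kappa\|v_1-v_1^*\|_\rho^2\le J^\rho(x;v)-x^\top\sP(\rho)x\le\kappa\|v_2-v_2^*\|_\rho^2.
\end{equation}

(ii) $\int P_\theta^-d\rho\preceq\sP(\rho)\preceq\int P_\theta^+d\rho$. Moreover, $R_{11}(\sP(\rho))\preceq-cI$, $R_{22}(\sP(\rho))\succeq cI$ and $|R(\sP(\rho))^{-1}|\le\kappa$.

(iii) If $f\rho$ is a probability and $\|f-1\|_\infty\le c$, then $|\sP(f\rho)-\sP(\rho)|\le\kappa\|f-1\|_\infty$. The function $P(t,y)=\sP(\rho_{t,y})$ is real analytic, and each of its derivatives is bounded uniformly in $t,y,\rho,\iota$. Finally,
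\begin{equation}\label{envelope}
x^\top\partial_{y_l}P(0,0)\,x=\int\big(\theta_l-\hat\theta_l(0,0)\big)J^\theta(x;v^*)\,\rho(d\theta).
\end{equation}
\end{lemma}

\begin{proof}
(i) By \eqref{basic},
\[
J^\rho(x;v)=\langle\mathbf Rv,v\rangle+2\langle\mathbf Sx,v\rangle+x^\top\mathbf Qx,
\]
with operators of norm at most $\kappa$ and $\mathbf R$ self-adjoint. Put $v^\flat=(-v_1,v_2)$. The cross terms cancel in
\begin{equation}\label{flip}
\langle\mathbf Rv,v^\flat\rangle=J^\rho(0;0,v_2)-J^\rho(0;v_1,0)\ge c\|v\|_\rho^2.
\end{equation}
So $\mathbf R$ is invertible, with $\|\mathbf R^{-1}\|\le1/c$. Hence $v^*=-\mathbf R^{-1}\mathbf Sx$ and $\sP(\rho)=\mathbf Q-\mathbf S^\top\mathbf R^{-1}\mathbf S$. The middle term of \eqref{saddle} equals $J^\rho(0;v-v^*)$, so \eqref{saddle} follows from \eqref{basic} and Young's inequality.

(ii) Take $v=(v_1^*,0)$ and $v=(0,v_2^*)$ in \eqref{saddle} and use \eqref{basic}. This gives the two-sided bound. Setting $x=0$ in \eqref{lmi} gives $R_{11}(P_\theta^+)\preceq-cI$ and $R_{22}(P_\theta^-)\succeq cI$. The maps $R_{ii}(\cdot)$ are affine, monotone and independent of $\theta$, so the sign conditions follow. The bound on the inverse follows as in \eqref{flip}.

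(iii) For bounded $f$, the form $\int f(\theta)J^\theta\rho(d\theta)$ is represented \emph{on the fixed space} $\cU^\rho$ by operators $\mathbf R_f,\mathbf S_f,\mathbf Q_f$. They are linear in $f$, with norms at most $\kappa\|f\|_\infty$. By the Neumann series, $\mathbf R_f^{-1}\mathbf S_f$ and
\[
\mathbf Q_f-\mathbf S_f^\top\mathbf R_f^{-1}\mathbf S_f
\]
extend to holomorphic functions of complex $f$, bounded by $\kappa$, on a ball $\|f-1\|_\infty<2c<1$.

If $f$ lies in this ball and $f\rho$ is a probability, then $\cU^{f\rho}=\cU^\rho$ with an equivalent norm. Stationary points do not depend on the inner product, so the displayed matrix is $\sP(f\rho)$. Since $\theta$ is bounded, $f=d\rho_{t,y}/d\rho$ is holomorphic in $(t,y)$ and stays in the ball on a fixed complex neighborhood of the origin. Cauchy's estimates give the Lipschitz bound and the derivative bounds at the origin. The identity $(\rho_{t,y})_{s,y'}=\rho_{t+s,y+y'}$ transfers them to every point. Differentiating the displayed matrix at $f=1$ gives \eqref{envelope}.
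\end{proof}

With $\partial_l=\partial/\partial y_l$ and $\hat\theta=\hat\theta(t,y)$, define
\begin{align*}
\widehat Q(P)&=\partial_tP+\hat\theta\cdot\nabla_yP+\tfrac12\Delta_yP+PA_{\hat\theta}+A_{\hat\theta}^\top P
+\sum_l\big(C_l^\top PC_l+(\partial_lP)C_l+C_l^\top\partial_lP\big)+Q,\\
\widehat S(P)&=B_{\hat\theta}^\top P+\sum_lD_l^\top(PC_l+\partial_lP)+S.
\end{align*}
The Riccati equation of the learning game and its gain are
\begin{equation}\label{pde}
\widehat Q(P)-\widehat S(P)^\top R(P)^{-1}\widehat S(P)=0\ \text{ on }[0,\infty)\times\R^r,\qquad
K=-R(P)^{-1}\widehat S(P).
\end{equation}
We call a symmetric $C^{1,2}$ solution \emph{stabilizing} if $P$, $\nabla_yP$ and $R(P)^{-1}$ are bounded and, for all $(t,y,x)$, the feedback $u(s)=K(t+s,y+Y(s))X(s)$ gives $\|z\|_{\rho_{t,y}}<\infty$.

\begin{theorem}\label{thm:pde}
Under (H), $P(t,y)=\sP(\rho_{t,y})$ is the unique stabilizing solution of \eqref{pde}. For any trajectory put $w=u-K(t,Y(t))X$. Then $w=0$ along the stationary control, and for all $v,v'\in\cU^\rho$,
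\begin{equation}\label{square}
J^\rho[(x,v),(x',v')]=x^\top P(0,0)x'+\E^\rho\int_0^\infty w^\top R(P)w'\,dt.
\end{equation}
For every $T\le\infty$ and every $v$ that is square integrable on $[0,T)$,
\begin{equation}\label{iss}
\E^\rho\int_0^T|z|^2dt\le\kappa\Big(|x|^2+\E^\rho\int_0^T|w|^2dt\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: dynamic programming.} Fix $T<\infty$. Given $Y|_{[0,T]}$, the process $Y(T+\cdot)-Y(T)$ has law $\PP^{\rho_{T,Y(T)}}$. Extend a control $v$ on $[0,T]$ to a control $\tilde v$ by using, after $T$, the stationary control for the state $X(T)$ and the belief $\rho_{T,Y(T)}$. The spaces $\cU^{\rho_{T,y}}$ coincide, and the stationary control is continuous in $y$ by the proof of Lemma \ref{lem:hilbert}(iii). So $\tilde v$ has a progressively measurable version. It is linear in $(x,v)$ and belongs to $\cU^\rho$ by Lemma \ref{lem:hilbert}(i).

Conditioning on $Y|_{[0,T]}$ shows that $J^\rho[(x,\tilde v),(0,v')]=0$ whenever $v'$ vanishes on $[0,T]$, and that
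\[
J^\rho(x;\tilde v)=J_T(x;v):=\E^\rho\Big[\int_0^Tz^\top\Lambda z\,dt+X(T)^\top P(T,Y(T))X(T)\Big].
\]
Take $v=v^*|_{[0,T]}$. The difference $v^*-\tilde v$ vanishes on $[0,T]$ and is $\mathbf R$-orthogonal to all controls that do so. By \eqref{flip} it is zero. Hence $v^*|_{[0,T]}$ is stationary for $J_T(x;\cdot)$, with value $x^\top P(0,0)x$.

\emph{Step 2: the equation.} Let $\cE(t,y)$ be the left side of the equation in \eqref{pde}. By Lemma \ref{lem:hilbert}, $\cE$ and $K$ are bounded and Lipschitz. Under $\PP^\rho$, the process $Y$ has drift $\hat\theta(t,Y)$. It\^o's formula and completion of squares give
\begin{equation}\label{itoT}
J_T[(x,v),(x',v')]=x^\top P(0,0)x'+\E^\rho\int_0^T\big(w^\top R(P)w'+X^\top\cE X'\big)dt.
\end{equation}
The stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, since $\sup_{t\le T}(|X|+|X'|)$ is square integrable.

Because $K$ is bounded, any square-integrable $w'$ on $[0,T]$ arises from some control $v'$. Take $v=v^*$, $x'=0$ and $w'=R(P)^{-1}w$. The left side of \eqref{itoT} is zero by Step 1. For $T\le1$, with $L^2$ norms on $[0,T]$,
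\[
\|w\|^2\le\kappa\|X\|\,\|X'\|\le\kappa T(|x|+\|w\|)\|w\|.
\]
So $\|w\|\le\kappa T|x|$ for small $T$. Now take both arguments in \eqref{itoT} equal to $(x,v^*)$. Step 1 gives
\[
0=O(T^2)|x|^2+\E^\rho\int_0^TX^\top\cE X\,dt=T\,x^\top\cE(0,0)x+o(T).
\]
Thus $\cE(0,0)=0$. Replacing $\rho$ by $\rho_{t,y}$ gives $\cE\equiv0$.

The first choice of arguments now gives $w=0$ along $v^*$ for every $T$. This holds for each belief $\rho_{t,y}$, so $P$ is stabilizing. Letting $T\to\infty$ in \eqref{itoT} gives \eqref{square}.

\emph{Step 3: uniqueness and the estimate.} Any stabilizing solution satisfies \eqref{square} with its own gain, by the same use of It\^o's formula. Its feedback is therefore stationary, so its value at $(0,0)$ is $\sP(\rho)$. The same argument applies at every $(t,y)$.

For $v\in\cU^\rho$, take $(x',v')=(0,v^\flat)$ in \eqref{square}. By \eqref{basic} and \eqref{flip},
\[
c\|v\|_\rho^2-\kappa|x|\,\|v\|_\rho\le\kappa\|w\|_\rho\|v\|_\rho.
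\]
With \eqref{basic}, this proves \eqref{iss} for $T=\infty$. For finite $T$, apply it to $\tilde v$, for which $w=0$ after $T$.
\end{proof}

We write $\sK(\rho)=K(0,0)$, so that $K(t,y)=\sK(\rho_{t,y})$.

\begin{remark}\label{rem:dirac}
For $\rho=\delta_\theta$, the function $P$ is constant and \eqref{pde} reduces to \eqref{gtare}. So each $M\in\cM$ has a unique stabilizing solution $P_M$. The derivative of \eqref{gtare} at $P_M$ is the closed-loop Lyapunov operator, which is invertible. By the implicit function theorem and compactness, $P_M$ and $K_M$ are Lipschitz on $\cM$.
\end{remark}

\subsection{Value Iteration and the Learning Algorithm}

To compute $\sK(\rho)$, we replace $Y$ by a random walk. For $\omega\in\{\pm\sqrt h\}^r$, put
\begin{gather*}
p_\theta(\omega)=\prod_l\frac{\exp(\theta_l\omega_l)}{2\cosh(\theta_l\sqrt h)},\qquad
p_\rho(\omega)=\int p_\theta(\omega)\rho(d\theta),\qquad
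\rho^\omega(d\theta)=\frac{p_\theta(\omega)}{p_\rho(\omega)}\rho(d\theta),\\
x^\omega=x+h\bar Fz+G(z)\omega.
\end{gather*}
For a function $\Pi$ from beliefs to symmetric matrices, define the quadratic form
\[
\mathcal B_\rho\Pi(z)=h\,z^\top\Lambda z+\sum_\omega p_\rho(\omega)\,(x^\omega)^\top\Pi(\rho^\omega)\,x^\omega.
\]
Let $P_\theta^0$ be the payoff matrix of the feedback $K^0$, so that $x^\top P_\theta^0x=J^\theta(x;0)$. It solves a Lyapunov equation.

\begin{algorithm}[htbp]
\caption{Value Iteration on Beliefs}\label{alg:vi}
\begin{algorithmic}[1]
\State \textbf{Input}: skeleton $\iota$, belief $\rho$, step $h$. Set $N=\lceil h^{-1}\log^2h^{-1}\rceil$.
\State For each belief $\pi$ reached from $\rho$ by $N$ updates, set $\sP_0(\pi)=\int P_\theta^0\,\pi(d\theta)$.
\For{$k=1,\dots,N$ and each $\pi$ reached from $\rho$ by $N-k$ updates}
\State Let $x^\top\sP_k(\pi)x$ be the stationary value of $u\mapsto\mathcal B_\pi\sP_{k-1}(x,u)$, attained at $u=\sK_k(\pi)x$.
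\EndFor
\State \Return $\sP_N(\rho)$ and $\sK_N(\rho)$.
\end{algorithmic}
\end{algorithm}

The belief after $k$ updates depends only on $\omega_1+\dots+\omega_k$. Algorithm \ref{alg:vi} therefore visits at most $(N+1)^{r+1}$ nodes. Each needs at most one Schur complement and $O(1)$ integrals against $\rho$.

\begin{algorithm}[htbp]
\caption{The Learning Strategy $\sigma_i^h$ of Player $i$}\label{alg:rl}
\begin{algorithmic}[1]
\State Obtain $\iota$ and the posterior $\rho$ from the pilot (Theorem \ref{thm:id}). Choose $d_i$ as in (R3).
\State Take a scalar Brownian motion $\beta_i$ as the seed.
\For{$k=0,1,2,\dots$, at time $t_k=kh$}
\State Compute $Y$ on $[0,t_k]$ by \eqref{recover}, using zero if the limit does not exist.
\State Solve \eqref{sdeY} on $[0,t_k]$ from $x$ with control $K^0\hat X+\hat v$, to get a reference state $\hat X$.
\State Run Algorithm \ref{alg:vi} and set $\hat v=\big(\sK_N(\rho_{t_k,Y(t_k)})-K^0\big)\hat X(t_k)$ on $[t_k,t_{k+1})$.
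\State Apply $u_i(t)=K_i^0X(t)+\hat v_i(t)+\sqrt h\,e^{-t}\beta_i(t)d_i$ on $[t_k,t_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The last term in Algorithm \ref{alg:rl} keeps $Y$ visible even if the opponent tries to cancel the noise. Its amplitude does not affect the rate of learning.

\section{Convergence Analysis}\label{sec:conv}

We first bound the error of the value iteration.

\begin{lemma}\label{lem:vi}
For $h\le h_0$, Algorithm \ref{alg:vi} is well defined, and
\[
|\sP_N(\rho)-\sP(\rho)|\le\kappa h,\qquad|\sK_N(\rho)-\sK(\rho)|\le\kappa\sqrt h.
\]
\end{lemma}

\begin{proof}
\emph{Consistency.} Under $p_\theta$ we have $\E\omega=h\theta+O(h^2)$ and $\E\omega\omega^\top=hI+O(h^2)$. All third and fourth moments are $O(h^2)$. So, for a constant symmetric $\Pi$ of norm $O(1)$,
\begin{equation}\label{dito}
\sum_\omega p_\theta(\omega)(x^\omega)^\top\Pi x^\omega=x^\top\Pi x+hL_\theta(\Pi)(z)+O(h^2)|z|^2.
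\end{equation}
The density of $\rho^\omega$ with respect to $\rho_{h,\omega}$ is $1+O(h^2)$. By Lemma \ref{lem:hilbert}(iii), $\sP(\rho^\omega)=P(h,\omega)+O(h^2)$. Expand $P(h,\omega)$ by Taylor's formula and use the moment bounds and \eqref{pde}. With $w=u-\sK(\rho)x$, this gives
\begin{equation}\label{consist}
\mathcal B_\rho\sP(z)=x^\top\sP(\rho)x+h\,w^\top R(\sP(\rho))w+h^2\cE_\rho(z),
\end{equation}
where $\cE_\rho$ is a quadratic form of norm at most $\kappa$.

\emph{Stability.} Fix any horizon $k\ge1$. Draw $\theta\sim\rho$, then independent $\omega_1,\dots,\omega_k$ from $p_\theta$. Let $\rho_j$ be the posterior after $j$ steps. Let $u_j=K^0X_j+v_j$ depend on $\omega_1,\dots,\omega_j$, and let $X_{j+1}=X_j+h\bar Fz_j+G(z_j)\omega_{j+1}$. Define
\begin{align*}
q&=\E\Big[\sum_{j<k}h\,z_j^\top\Lambda z_j+X_k^\top\sP_0(\rho_k)X_k\Big],\\
q'&=\E\Big[\sum_{j<k}\big(h\,z_j^\top\Lambda z_j-h^2\cE_{\rho_j}(z_j)\big)+X_k^\top\sP(\rho_k)X_k\Big].
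\end{align*}
Both terminal weights lie between $\int P_\theta^-d\rho_k$ and $\int P_\theta^+d\rho_k$, by \eqref{basic} and Lemma \ref{lem:hilbert}(ii). Sum \eqref{dito} with $\Pi=Z_\theta$ and $\Pi=P_\theta^\pm$, use \eqref{lmi}, and average over $\theta$. With $\|v\|^2=\E\sum_jh|v_j|^2$ and $h\le h_0$, we obtain
\[
\E\Big[\sum_{j<k}h|z_j|^2+|X_k|^2\Big]\le\kappa(|x|^2+\|v\|^2),\qquad
q(0;v_1,0)\le-c\|v_1\|^2,\qquad q(0;0,v_2)\ge c\|v_2\|^2,
\]
and the same bounds for $q'$.

As in \eqref{flip}, each form has an invertible Hessian and a unique stationary control, of norm at most $\kappa|x|$. The same holds on every subtree. Eliminate the controls backwards. Each pivot is the Schur complement of an invertible block in an invertible matrix, so it is invertible. Hence the algorithm is well defined, and $q$ has stationary value $x^\top\sP_k(\rho)x$. By \eqref{consist}, $q'$ has stationary value $x^\top\sP(\rho)x$.

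Along either stationary trajectory, put $a_j=\E[\sum_{j\le i<k}h|z_i|^2+|X_k|^2]$. Its restriction to a subtree is stationary there, so
\[
a_j\le\kappa\E|X_j|^2\le\kappa(a_j-a_{j+1})/h,\qquad j<k.
\]
Therefore $\E|X_k|^2=a_k\le\kappa e^{-ckh}|x|^2$.

\emph{Error.} Let $z,z'$ be the stationary trajectories of $q,q'$ from $x$. Stationarity gives $q(z)=q[z,z']$ and $q'(z')=q'[z,z']$. By the Cauchy--Schwarz inequality,
\[
|x^\top(\sP_k(\rho)-\sP(\rho))x|=|(q-q')[z,z']|\le\kappa(h+e^{-ckh})|x|^2.
\]
For $k=N-1$ and $k=N$, the right side is $O(h)|x|^2$. Since $\partial x^\omega/\partial u=O(\sqrt h)$, replacing $\sP$ by $\sP_{N-1}$ on the left of \eqref{consist} changes the $uu$ block by $O(h^2)$ and the $ux$ block by $O(h^{3/2})$. Dividing by $h$ gives the bound on the gain.
\end{proof}

We now solve the learning game.

\begin{theorem}\label{thm:game}
Assume (H), and that $\mu$-almost every model is regular. Let $\iota$ and $\rho$ be the skeleton and posterior given by a pilot of any duration $\tau>0$. Let $P$ be the stabilizing solution of \eqref{pde}. Then the following hold for almost every pilot.

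(i) For $h\le h_0$, the strategies $\sigma_1^h,\sigma_2^h$ are safe. For all strategies $\sigma_1,\sigma_2$ for which the respective plays are admissible,
\[
J(x;\sigma_1,\sigma_2^h)-\kappa h(1+|x|^2)\le x^\top P(0,0)x\le J(x;\sigma_1^h,\sigma_2)+\kappa h(1+|x|^2).
\]

(ii) Over safe strategies,
\[
\sup_{\sigma_1}\inf_{\sigma_2}J(x;\sigma_1,\sigma_2)=\inf_{\sigma_2}\sup_{\sigma_1}J(x;\sigma_1,\sigma_2)=x^\top P(0,0)x.
\]
\end{theorem}

\begin{proof}
Condition on the pilot. By Theorem \ref{thm:id}, $\iota$ is known and $\theta\sim\rho$.

\emph{No strategy learns more than $Y$ reveals.} Between consecutive decision times of the two players, \eqref{sdeY} is a linear equation driven by $Y$. Its coefficients are functions of the seeds and the earlier play. By induction, every play is a nonanticipating functional of $Y$ and the seeds, and this functional does not involve $\theta$. The seeds are independent of $(\theta,Y)$. Conditioning on them shows that \eqref{saddle} holds for every admissible play, with the norms averaged over the seeds.

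\emph{Algorithm \ref{alg:rl} recovers $Y$.} Let Player $i$ use $\sigma_i^h$ against any strategy, and let $[s,s']$ lie between consecutive decision times. Condition on $\theta$, the opponent's seed, and the paths of $W$ and $\beta_i$ up to $s$. The control on $[s,s')$ then has the form in Lemma \ref{lem:Y}, with $d$ equal to $d_i$ in the $i$th block and zero in the other. So the computed $Y$ is correct almost surely. Consequently
\begin{equation}\label{vi}
v_i=\hat v_i+\sqrt h\,e^{-t}\beta_id_i,
\end{equation}
where $\hat v$ is a functional of $Y$ that does not depend on the opponent.

\emph{The control $\hat v$ is close to $v^*$.} Let $\hat z$ be the reference trajectory and $\Gamma_k=\sK_N(\rho_{t_k,Y(t_k)})$. The gains are bounded, so $\hat z$ is square integrable on bounded intervals. On $I_k=[t_k,t_{k+1})$,
\[
\hat w=\big(\Gamma_k-K(t,Y(t))\big)\hat X(t_k)+\big(K^0-K(t,Y(t))\big)\big(\hat X(t)-\hat X(t_k)\big).
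\]
By Lemma \ref{lem:vi} and the Lipschitz continuity of $K$, the second moment of $\Gamma_k-K(t,Y(t))$ given $Y|_{[0,t_k]}$ is at most $\kappa h$. Put $e_k=\E^\rho\int_{I_k}|\hat z|^2dt$. The state equation gives $\E^\rho|\hat X(t)-\hat X(t_k)|^2\le\kappa e_k$ on $I_k$, and hence $h\,\E^\rho|\hat X(t_k)|^2\le\kappa e_k$. Therefore
\[
\E^\rho\int_{I_k}|\hat w|^2dt\le\kappa he_k.
\]
Insert this in \eqref{iss} with $T=t_j$, absorb the last term for $h\le h_0$, and let $j\to\infty$. We get $\|\hat z\|_\rho\le\kappa|x|$ and $\|\hat w\|_\rho^2\le\kappa h|x|^2$. Applying \eqref{iss} to the control $\hat v-v^*$ with zero initial state gives
\begin{equation}\label{close}
\|\hat v-v^*\|_\rho^2\le\kappa h|x|^2.
\end{equation}

By \eqref{vi} and \eqref{close}, $\|v_i-v_i^*\|_\rho^2\le\kappa h(1+|x|^2)$ against every opponent. So $\sigma_i^h$ is safe, and \eqref{saddle} gives (i). Letting $h\to0$ gives (ii).
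\end{proof}

The pilot matters in the game because neither player can force the other to excite his input channels. A single controller can generate it at negligible cost. In the next theorem, an inadmissible play has cost $+\infty$, $J_M$ is the cost under the model $M$, and $\sP_\iota$ denotes $\sP$ for the skeleton $\iota$.

\begin{theorem}\label{thm:dual}
Assume (H) with $m_1=0$, and suppose that no pilot is given.

(i) If $\mu$-almost every model is regular, the optimal Bayes cost is
\[
\inf_\sigma J(x;\sigma)=\int x^\top\sP_\iota(\nu^\iota)x\,d\mu.
\]
It is attained within $\kappa h(1+|x|^2)$ by using $[0,h]$ as a pilot and then following Algorithm \ref{alg:rl}, with $\rho=\nu^\iota$ and with $Y$ and $\hat X$ computed from time $0$.

(ii) If every model in $\cM$ is regular, the minimax regret is
\[
\inf_\sigma\sup_{M\in\cM}\big(J_M(x;\sigma)-x^\top P_Mx\big)
=\sup_{\iota,\rho}\,x^\top\Big(\sP_\iota(\rho)-\int P_\theta\,\rho(d\theta)\Big)x,
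\]
where $\iota$ ranges over the skeletons of $\cM$ and $\rho$ over the probabilities on $\cT_\iota$.
\end{theorem}

\begin{proof}
(i) The integrand is measurable, as a limit of outputs of Algorithm \ref{alg:vi}. Given $\iota$ and the seed, any play is a nonanticipating functional of $Y$, and $\theta\sim\nu^\iota$. The left inequality in \eqref{saddle} gives the lower bound.

By Theorem \ref{thm:id} and Lemma \ref{lem:Y}, the stated strategy knows $\iota$ and the past of $Y$ at every decision time from $h$ onward. Its control differs from $\hat v$ only on $[0,h]$ and by the exploration term. Both differences have squared norm at most $\kappa h(1+|x|^2)$. Now use \eqref{close} and \eqref{saddle}, whose constants do not depend on $\iota$.

(ii) Call the right side $\mathcal R$. If a strategy has bounded regret, then $\|v\|_\theta$ is bounded by \eqref{basic}. So its play is admissible under every $\rho$, and \eqref{saddle} shows that its largest regret is at least $\mathcal R$.

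For the converse, let $\mathcal V$ be the space of bounded controls that vanish after a finite time and are constant on the intervals of some dyadic grid, with values that are Borel functions of the earlier path of $Y$. It is dense in every $\cU^\rho$. If $v\in\mathcal V$ vanishes after $T$, then, with $\E^0$ denoting Wiener expectation,
\[
J_M(x;v)=\E^0\Big[e^{\theta\cdot Y(T)-T|\theta|^2/2}\Big(\int_0^Tz^\top\Lambda z\,dt+X(T)^\top P_M^0X(T)\Big)\Big].
\]
Here $z$ depends continuously on $\iota$ in $L^4$. So $\ell(M,v)=J_M(x;v)-x^\top P_Mx$ is continuous in $M$. It is convex in $v$ by \eqref{basic}.

Fix $\iota$. The function $\int\ell\,d\rho$ is convex in $v$, and continuous and affine on the compact convex set of probabilities $\rho$. The minimax theorem \cite{Fan1953} gives
\[
\inf_{v\in\mathcal V}\max_{\theta\in\cT_\iota}\ell
=\max_\rho\inf_{v\in\mathcal V}\int\ell\,d\rho\le\mathcal R.
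\]
For $\varepsilon>0$, choose $v^\iota\in\mathcal V$ with regret less than $\mathcal R+\varepsilon$ on $\cT_\iota$. By continuity and the compactness of $\cM$, it has this property for all nearby skeletons too. Hence finitely many such controls suffice for all skeletons.

Let $h$ be dyadic and finer than their grids. Use $[0,h]$ as a pilot, select the appropriate control, and apply it from time $h$ with the exploration term of Algorithm \ref{alg:rl} added. By Lemma \ref{lem:Y}, a strategy can do this. As $h\to0$, the applied control approaches the selected one in $\|\cdot\|_\theta$, uniformly over $\cM$. So the regret is eventually less than $\mathcal R+2\varepsilon$ for every model.
\end{proof}

Finally, we show that optimal learning recovers the solution of the GTARE.

\begin{theorem}\label{thm:tuning}
Assume (H), fix a skeleton, and let $\theta\sim\rho$. Then $P(t,Y(t))\to P_\theta$ and $K(t,Y(t))\to K_\theta$ almost surely, and
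\[
\E|K(t,Y(t))-K_\theta|^2+\E\Big|P(t,Y(t))-\int P_{\theta'}\,\rho_{t,Y(t)}(d\theta')\Big|\le\frac{\kappa}{1+t}.
\]
In particular, in Theorem \ref{thm:game} the expected value of the learning game differs from $\int x^\top P_Mx\,d\mu$ by at most $\kappa|x|^2/(1+\tau)$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:dirac} and compactness, there is $\eta>0$ such that $K_\theta$ stabilizes the model $\theta'$, with uniform constants, whenever $|\theta'-\theta|\le\eta$. Fix $\theta$, a belief $\pi$ and a unit vector $x$. Let $v^T$ be the control that uses the feedback $K_\theta$ until time $T$ and $K^0$ afterwards. Put $e_T(\theta')=\|u^T-K_{\theta'}X^T\|_{\theta'}^2$. Then
\[
e_T(\theta')\le\kappa(|\theta'-\theta|^2+e^{-cT})\ \text{ if }|\theta'-\theta|\le\eta,\qquad
e_T(\theta')\le\kappa e^{\kappa T}\ \text{ always}.
\]
Let $p=\pi\{|\theta'-\theta|>\eta\}$, and take $T=\log(1/p)/(\kappa+c)$, with $T=\infty$ if $p=0$. With $\alpha=c/(\kappa+c)\in(0,1)$, we get
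\[
\int e_T\,d\pi\le\kappa\epsilon,\qquad\epsilon:=\int|\theta'-\theta|^2\pi(d\theta')+p^\alpha.
\]

Apply \eqref{square} for each belief $\delta_{\theta'}$ and integrate against $\pi$. By the Cauchy--Schwarz inequality, the gradient of $J^\pi(x;\cdot)$ at $v^T$ has norm at most $\kappa\sqrt\epsilon$. So the stationary control for $\pi$ satisfies $\|v^*-v^T\|_\pi^2\le\kappa\epsilon$. Using \eqref{square} and \eqref{basic} again,
\[
\int\big|J^{\theta'}(x;v^*)-x^\top P_{\theta'}x\big|\,d\pi
\le\kappa\int\|u^*-K_{\theta'}X^*\|_{\theta'}^2\,d\pi\le\kappa\epsilon.
\]
Thus $|\sP(\pi)-\int P_{\theta'}d\pi|\le\kappa\epsilon$. The $\pi$-covariance of $\theta'$ and $P_{\theta'}$ is also $O(\epsilon)$, so the derivatives in \eqref{envelope} are $O(\epsilon)$ for the belief $\pi$. The formula for the gain in \eqref{pde} now gives $|\sK(\pi)-K_\theta|^2\le\kappa\epsilon$.

Take $\pi=\rho_{t,Y(t)}$, with $\theta$ the true parameter. Since $\theta=\lim_tY(t)/t$, martingale convergence gives $\pi\to\delta_\theta$ weakly, almost surely. Hence $\epsilon\to0$ almost surely. If $\theta'$ is drawn from $\pi$, then both $Y(t)/t-\theta$ and $Y(t)/t-\theta'$ have law $N(0,I/t)$. So $\E|\theta'-\theta|^2\le4r/t$ and $\E p\le\kappa e^{-ct}$. Since $\epsilon$ is bounded, Jensen's inequality gives $\E\epsilon\le\kappa/(1+t)$.

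For the last assertion, take $\rho=\nu^\iota$ and $t=\tau$, and average over $\iota$.
\end{proof}

\section{Example}\label{sec:ex}

We check the hypotheses for the system simulated in \cite{Wang2026}.

\begin{example}
Let $n=2$ and $m_1=m_2=r=1$, with
\[
F=\begin{bmatrix}0&-0.6&0.04&0.05\\0.6&-0.3&0.02&0.03\end{bmatrix},\qquad
G_1=\begin{bmatrix}-0.02&0.03&0.001&0.002\\-0.05&0.02&0.01&0.02\end{bmatrix},
\]
\[
\Lambda=\begin{bmatrix}0.5&0&0.01&0.03\\0&0.6&0.02&0.04\\0.01&0.02&-0.2&0.05\\0.03&0.04&0.05&0.3\end{bmatrix}.
\]
The matrices $B$ and $C_1$ are invertible and both controls enter the diffusion, so the model is regular. Take $K^0=0$. Condition (c) holds with $P^-=0$, by diagonal dominance. For
\[
P^+=\begin{bmatrix}4&-1\\-1&4\end{bmatrix},\qquad
-H_M(P^+)\big|_{u_2=0}=\begin{bmatrix}0.6904&-0.2955&-0.14817\\-0.2955&0.596&-0.0606\\-0.14817&-0.0606&0.199616\end{bmatrix}.
\]
The leading minors of the last matrix exceed $0.69$, $0.32$ and $0.04$, which gives (b). Since $P^+\succ0$ and $Q\succ0$, its upper left block also gives (a).

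All these conditions are open. The results therefore apply to every prior on a sufficiently small closed ball around this model, with all sixteen entries of $F$ and $G_1$ unknown. A pilot of any duration determines $G_1$ up to its irrelevant sign, and $F$ up to a multiple of $G_1$. The value and the optimal learning gain are then given by \eqref{pde}, which here consists of three scalar equations in one space variable.
\end{example}

\end{document}
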